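\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\T}{\top}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cT}{\mathcal T}
\newcommand{\hel}{\operatorname{hel}}
\numberwithin{equation}{section}

\title{\bf Contrast entropy calibration as a design-based likelihood:
finite-sample validity and optimality among all confidence procedures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Calibration methods in survey sampling are usually ranked by asymptotic
variance, within a class of calibration estimators and under regularity
conditions. We show that the contrast entropy of Kwon, Kim and Qiu is optimal
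in a much stronger sense. Its constrained minimum is an exact log-likelihood
ratio for the sampling indicators, computable from the sample and $k$
population totals. For bounded variables it gives a confidence interval that
is valid for every finite population under Poisson and stratified rejective
sampling. The threshold is $\log(1/\alpha)$ plus a lower-order term, and does
not depend on the population size, the sample size or the inclusion
probabilities. Our main result is a finite-sample converse for Poisson and
stratified simple random sampling. Under any superpopulation law, and up to
moving the totals by $O(k)$ units, no design-valid procedure of any kind can
exclude a value that the contrast entropy retains at a slightly lower
threshold. The interval is therefore most accurate up to a factor that tends
to one as $\alpha\to0$, uniformly over population sizes and laws. No other
calibration distance has this property.
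\end{abstract}

\noindent{\it Keywords:} Confidence interval, empirical likelihood, large
deviations, scale-load likelihood, unequal probability sampling.

\section{Introduction}

A survey estimate is published with a confidence interval, and the merit of
probability sampling is that the interval can be justified by the
randomization alone. In practice the estimate is calibrated to known
population totals (Deville and S\"arndal, 1992), and the interval rests on a
normal approximation that can undercover (Rao et al., 2003). This raises two
questions. Which calibration criterion should be used? And how short can a
valid interval be, given the sample and the totals?

Kwon et al.\ (2024) addressed the first question. They calibrate by maximizing
a generalized entropy under a debiasing constraint. Under Poisson sampling,
they show that one choice, the contrast entropy, has an asymptotic variance no
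larger than that of any other entropy with the same constraints. The contrast
entropy is found there by matching a second derivative to the weights of the
design-optimal regression estimator. That argument leaves open whether the
function matters beyond its second derivative at the design weights, and
whether a method other than calibration could do better.

We answer both questions by showing that the contrast entropy is the
likelihood of the design. Its constrained minimum is a log-likelihood ratio in
which the unsampled units appear only through their totals
(Proposition~\ref{p:dual}). This statistic has a tail bound that holds for
every finite population (Theorem~\ref{t:valid}). No design-valid procedure can
improve on it by more than a lower-order change of threshold
(Theorem~\ref{t:opt}), and every other calibration distance is strictly worse
in some population (Theorem~\ref{t:unique}). The first two theorems are
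nonasymptotic. They allow informative sampling and arbitrarily unequal weights,
and need neither a positive definite covariance matrix nor a central limit
theorem.

Likelihood methods for finite populations have a long history. Hartley and Rao
(1968, 1969) obtained the scale-load likelihood for simple random sampling and
for unequal probability sampling with replacement. For unequal probability
sampling without replacement, several empirical likelihoods have been proposed
and justified asymptotically (Chen and Sitter, 1999; Wu and Rao, 2006; Tan,
2013; Berger and De La Riva Torres, 2016). For independent and identically
distributed data, the large-deviation optimality of likelihood ratios goes back
to Hoeffding (1965), and that of empirical likelihood to Kitamura (2001).

The closest work is that of Shekhar and Ramdas (2026), on the mean under simple
random sampling without replacement. Their rate function and its dual are the
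equal-probability scalar case of our statistic. For a fixed population on a
finite alphabet, they bound the width from above and below, up to constant
factors, when $\log(1/\alpha)$ is much larger than the alphabet size times
$\log N$. We allow unequal probabilities, benchmark totals and continuous
variables, remove the $\log N$, and obtain the sharp leading constant. Our
lower bound averages over an arbitrary superpopulation law, as that of Godambe
and Joshi (1965) does. For a single mean under equal-probability sampling,
there are intervals better suited than ours to conventional levels; see
Waudby-Smith and Ramdas (2024), Martinez-Taboada and Ramdas (2026) and
arXiv:2612.27913. Likelihood ratio bounds free of the sample size are known for
the multinomial distribution (Agrawal, 2020) and for a scalar mean (Ming et
al., 2026).

Section~\ref{s:setup} fixes the setting and Section~\ref{s:method} defines the
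statistic. Section~\ref{s:valid} gives its coverage and Section~\ref{s:opt} its
optimality. Section~\ref{s:end} discusses limitations. The proofs are in the
supplementary material (SM) at the end of the paper.

\section{Basic setup}\label{s:setup}

The population $U=\{1,\ldots,N\}$ is divided into $H\ge1$ nonempty strata of
known sizes $N_1,\ldots,N_H$. Unit $i$ has a study variable $y_i$ and a
possibly empty vector $x_i$ of auxiliary variables. These are bounded, and we
scale them so that $v_i=(x_i^\T,y_i)^\T\in[0,1]^r$. Let $z_i\in\R^k$, $k=H+r$,
consist of the $H$ stratum indicators followed by $v_i$, and write
\[
T_N=\sum_{i\in U}z_i=(N_1,\ldots,N_H,X_N^\T,\theta_N)^\T .
\]
The benchmark total $X_N$ is known and $\theta_N$ is the parameter of interest.

Each unit has a sampling probability $\pi_i\in(0,1)$; units taken with
certainty are removed beforehand. Put $d_i=1/\pi_i$ and $\mu_i=-\log(1-\pi_i)$.
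We call $(z_i,\pi_i)$ the \emph{type} of unit $i$. The types lie in a known
compact set $\cT$ on which $0<\pi<1$, and $q_0$ denotes the minimum of $1-\pi$
on $\cT$. No constant in our finite-sample bounds depends on the smallest value
of $\pi$. Types are observed only in the sample $A$, whose indicators are
$\delta_i$. Known functions of the design weights can be included in $x_i$.

We measure totals in the norm below, for which every $z_i$ has length one:
\[
\|T\|=\max\Big(\sum_{h\le H}|T_h|,\ \max_{j>H}|T_j|\Big),\qquad
\|\lambda\|_*=\max_{h\le H}|\lambda_h|+\sum_{j>H}|\lambda_j| .
\]
Here $\|\cdot\|_*$ is the dual norm. Adding or removing $\tau$ units moves the
total by at most $\tau$.

A rule $I=I(A,X)\subset\R$, depending on the sample data and the benchmark
total, is \emph{valid at level $\alpha$} if
\begin{equation}\label{e:valid}
\PP\{\theta_N\in I(A,X_N)\}\ge1-\alpha
\end{equation}
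under the design, for every population with types in $\cT$ and the given
stratum sizes. The rule may use the labels of the sampled units and external
randomization, and it need not be an interval. We assume only that it is Borel
measurable.

\section{Methodology}\label{s:method}

The contrast entropy is $G(\omega)=(\omega-1)\log(\omega-1)-\omega\log\omega$,
$\omega\ge1$. Its derivative is $g(\omega)=\log(1-1/\omega)$, so
$g(d_i)=-\mu_i$. Its Bregman distance is
\begin{equation}\label{e:B}
B(\omega,d)=G(\omega)-G(d)-g(d)(\omega-d)=G(\omega)+\mu\omega+\log(d-1).
\end{equation}
The following example explains the role of this function.

\medskip
\noindent{\bf Post-stratification Example.}
Suppose that Poisson sampling selects $n$ of the $M$ units in a class with
common probability $\pi$, so that each gets the weight $\omega=M/n$. Then
\[
nB(\omega,d)=n\log\frac{n}{M\pi}+(M-n)\log\frac{M-n}{M(1-\pi)},
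\]
which is the binomial log-likelihood ratio. For a class with no sampled unit,
the right side is $M\mu$.

\medskip
Accordingly, for a hypothesized total $T\in\R^k$ and a tolerance $\tau\ge0$, we
define
\begin{equation}\label{e:R}
R_\tau(T)=\min\Big\{\sum_{i\in A}B(\omega_i,d_i)+\sum_l m_l\mu_l:\
\Big\|\sum_{i\in A}\omega_iz_i+\sum_lm_lz_l-T\Big\|\le\tau\Big\}.
\end{equation}
The minimum is over weights $\omega_i\ge1$ and masses $m_l\ge0$ on finitely many
types $(z_l,\pi_l)\in\cT$. It is $\infty$ if there is no solution. The masses
stand for units that the sample missed, as in Honda and Takemura (2010).

Without the masses, \eqref{e:R} has the objective used in Section~6 of Kwon et
al.\ (2024). If $\tau=0$ and a multiple of $g(d_i)$ is among the auxiliary
variables, then $\sum\omega_i\mu_i+\sum m_l\mu_l$ is fixed by the constraints.
By \eqref{e:B} the objective is then $\sum_AG(\omega_i)$ plus a constant. Thus
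their debiasing constraint is exactly the condition under which the design
weights drop out of the likelihood.

For a type $(z,\pi)$ and $u\ge-\mu$, let $p(u)=1-(1-\pi)e^{-u}$. Define
\[
\Lambda=\{\lambda\in\R^k:\lambda^\T z\ge-\mu\text{ for all }(z,\pi)\in\cT\},
\qquad
F(\lambda)=\sum_{i\in A}\log\{1+d_i(e^{\lambda^\T z_i}-1)\}.
\]
The set $\Lambda$ is closed and convex, and $0$ is an interior point.

\begin{proposition}\label{p:dual}
For every sample and every $T$,
\begin{equation}\label{e:dual}
R_\tau(T)=\sup_{\lambda\in\Lambda}\{F(\lambda)-\lambda^\T T-\tau\|\lambda\|_*\}.
\end{equation}
At the true total, with $p_i=p_i(\lambda^\T z_i)$,
\begin{equation}\label{e:LR}
F(\lambda)-\lambda^\T T_N=L(\lambda):=\sum_{i\in U}
\Big\{\delta_i\log\frac{p_i}{\pi_i}+(1-\delta_i)\log\frac{1-p_i}{1-\pi_i}\Big\}.
\end{equation}
\end{proposition}

So $R_0(T_N)$ is the log-likelihood ratio for testing the design against the
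alternatives $1-p_i=(1-\pi_i)\exp(-\lambda^\T z_i)$. This link function makes
the likelihood depend on the unsampled units only through $T_N$. For a
threshold $t$, the proposed interval is
\begin{equation}\label{e:I}
I_{\rm ce}=\{\theta:R_{2k}(N_1,\ldots,N_H,X_N,\theta)\le t\}.
\end{equation}
It is an interval because $R_\tau$ is convex. Evaluating $R_\tau$ is a concave
maximization in $k$ variables.

\section{Statistical properties}\label{s:valid}

We consider three classes of designs.
\begin{enumerate}
\item[{[A1]}] Poisson sampling with probabilities $\pi_i$.
\item[{[A2]}] Stratified rejective sampling (H\'ajek, 1964). The $\pi_i$ sum to
an integer $n_h$ in stratum $h$, and the Poisson sample is conditioned to have
$n_h$ units there. Stratified simple random sampling is the case
$\pi_i=n_h/N_h$.
\item[{[A3]}] Any design with negatively associated indicators and
$\PP(\delta_i=1)=\pi_i$. Examples are Sampford and pivotal sampling (Br\"and\'en
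and Jonasson, 2012), with any stratification.
\end{enumerate}

\begin{theorem}[Finite-sample validity]\label{t:valid}
For every finite population and every $t\ge k$,
\begin{align*}
\PP\{R_{2k}(T_N)>t\}&\le2(25t/k)^{k}e^{-t}&&\text{under {\rm[A1]}},\\
\PP\{R_{2k}(T_N)>t\}&\le2(120t/k)^{k+H/2}e^{-t}&&\text{under {\rm[A2]}},\\
\PP\{R_{4k}(T_N)>2t\}&\le2(25t/k)^{k}e^{-t}&&\text{under {\rm[A3]}}.
\end{align*}
\end{theorem}

Under [A1] or [A2], let $t_\alpha$ be the smallest $t\ge k$ at which the
relevant bound is at most $\alpha$. From now on $I_{\rm ce}$ uses $t=t_\alpha$,
so it is valid at level $\alpha$. Substitution gives
\begin{equation}\label{e:talpha}
\log(1/\alpha)\le t_\alpha\le\log(1/\alpha)+25k\log\{2+k^{-1}\log(1/\alpha)\}.
\end{equation}
The threshold does not involve $N$, the sample size, the $\pi_i$ or $\cT$.

\begin{remark}\rm
The tolerance cannot be dropped. Let $H=1$, let $v_1,\ldots,v_N$ be distinct
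points on a circle, let $\pi_i=1-1/N$, and let $\cT$ consist of these $N$ types.
With probability at least $1/e$, exactly one unit $j$ is not sampled. We can
choose $\lambda\in\Lambda$ with $p_j=0$ and all other $p_i$ close to one, so
$R_0(T_N)\ge\log N$. Chardon et al.\ (2026) find a similar worst-case growth in
logistic regression. A tolerance of $2k$ units removes it.
\end{remark}

\section{Optimal entropy among all confidence procedures}\label{s:opt}

Following Neyman (1937), we compare procedures by how often they cover false
values. Validity remains design-based, as in \eqref{e:valid}. Accuracy is
evaluated under a superpopulation law, which the competing procedure may know.
\begin{enumerate}
\item[{[B1]}] The design is Poisson sampling or stratified simple random
sampling. In the second case, every type of stratum $h$ in $\cT$ has
$\pi=n_h/N_h$.
\item[{[B2]}] The types are independent, and those in stratum $h$ have an
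arbitrary common law $P_h$ on $\cT$.
\end{enumerate}
Probabilities in this section refer to the population and the sample jointly.
Condition [B2] allows any dependence among $x$, $y$ and $\pi$.

The competitor must be kept from reading extra information in the last digits
of $X_N$. For instance, if $x$ takes finitely many values that are linearly
independent over the rationals, its exact total reveals the frequency of each
value. We therefore let the totals move by a few units, and define
\[
I^+=\{\theta:\ \theta'\in I(A,X')\text{ for some $(X',\theta')$ with }
|X'-X_N|_\infty\le15k,\ |\theta'-\theta|\le15k\}.
\]
With no auxiliary variables, $I^+$ is $I$ widened by $15k$. For an interval
whose endpoints are Lipschitz in $X$ with a bounded constant, each endpoint
moves by a bounded amount for fixed $k$. The usual sampling error of a total is
of order $N/\sqrt n$, where $n$ is the sample size. Let $e_k$ be the last
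coordinate vector, so that $T_N+\Delta e_k$ has the true benchmarks and the
false value $\theta_N+\Delta$.

\begin{theorem}[Finite-sample optimality]\label{t:opt}
Assume {\rm[B1]} and {\rm[B2]}, and let $I$ be any rule that is valid at level
$\alpha$. For $\beta\in(0,1)$, put $s_\beta=9k\log\{6H/(\beta q_0^2)\}$. Then,
for every $\Delta\in\R$,
\[
\PP\big\{R_{2k}(T_N+\Delta e_k)\le\log(1/\alpha)-s_\beta,\ \
\theta_N+\Delta\notin I^+\big\}\le\beta .
\]
\end{theorem}

Theorems~\ref{t:valid} and~\ref{t:opt} together describe what design-based
inference can achieve. A value may be excluded once the minimized contrast
entropy is somewhat above $\log(1/\alpha)$. Except with small probability, no
valid method excludes it when the entropy is somewhat below $\log(1/\alpha)$.
Convexity turns this gap between thresholds into a comparison of accuracy.

\begin{corollary}\label{c:acc}
Under the conditions of Theorem~\ref{t:opt}, let
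$\varepsilon=\{t_\alpha-\log(1/\alpha)+s_\beta+t_\beta\}/t_\alpha$. If
$\varepsilon<1$, then for every $\Delta$,
\[
\PP(\theta_N+\Delta\in I_{\rm ce})\le
\PP\{\theta_N+(1-\varepsilon)\Delta\in I^+\}+2\beta .
\]
Moreover, for an absolute constant $C$,
\[
\varepsilon\le\frac{Ck}{\log(1/\alpha)}
\log\frac{H\{2+\log(1/\alpha)\}}{\beta q_0}.
\]
\end{corollary}

For fixed $k$, $\beta$ and $q_0$, we have $\varepsilon\to0$ as $\alpha\to0$, at
a rate free of $N$, the sample size and the laws $P_h$. The same statement thus
covers moderate deviations, large deviations, rare characteristics and a few
dominant weights. In the regular case it identifies the variance found by Kwon
et al.\ (2024, Proposition~2) as a limit for all procedures.

\begin{corollary}\label{c:gauss}
Consider a sequence of Poisson sampling problems satisfying {\rm[B2]}, with
$H=1$, $k$ fixed and $q_0$ bounded away from zero. Let
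$\Sigma=N\E\{(d-1)zz^\T\}$, $d_{\max}=\max_\cT d$ and
\[
\sigma_{\rm opt}^2=\min_{\gamma_0,\gamma}N\E\{(d-1)(y-\gamma_0-\gamma^\T x)^2\}.
\]
Suppose that $\alpha\to0$ and
$d_{\max}^2\log(1/\alpha)/\lambda_{\min}(\Sigma)\to0$. For fixed $b$, put
$\theta_b=\theta_N+b\,\sigma_{\rm opt}\{2\log(1/\alpha)\}^{1/2}$. If $|b|>1$,
then $\PP(\theta_b\in I_{\rm ce})\to0$. If $|b|<1$, then
$\PP(\theta_b\in I_{\rm ce})\to1$, and $\PP(\theta_b\in I^+)\to1$ for every
sequence of rules valid at level $\alpha$.
\end{corollary}

When the $\pi_i$ are all of order $n/N$ and $\E(zz^\T)$ is uniformly positive
definite, the growth condition is $\log(1/\alpha)=o(n)$.

Finally we ask whether another criterion could replace $B$. Let
$D(\omega,d)\ge0$ be finite for $\omega,d>1$ and convex in $\omega$, with
$D(d,d)=0$. This covers the usual distances of Deville and S\"arndal (1992) and
the Bregman distances of the other generalized entropies. Let $R_D(T)$ be the
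minimum of $\sum_AD(\omega_i,d_i)$ subject to $\sum_A\omega_iz_i=T$. For
$H=1$ and constants $c_N$, let $I_D=\{\theta:R_D(N,X_N,\theta)\le c_N\}$.

\begin{theorem}[Uniqueness]\label{t:unique}
Suppose that $D$ is not a constant multiple of $B$ on $(1,\infty)^2$. Then there
are a finite $\cT$ with $k=4$, a law $P_1$ on $\cT$, and $\rho,\Delta>0$ with the
following property. Under Poisson sampling with $\alpha=e^{-\rho N}$, and for
any $c_N$ that make $I_D$ valid at level $\alpha$,
\[
\PP(\theta_N+N\Delta\in I_D)\to1,\qquad
\PP(\theta_N+N\Delta\in I_{\rm ce})\to0 .
\]
The same holds if $R_D$ is centered by subtracting its minimum over $\theta$.
\end{theorem}

In particular, a distance that agrees with $B$ to second order at $\omega=d$ is
still strictly worse unless it equals $B$. The whole function matters.

\section{Concluding remarks}\label{s:end}

The contrast entropy was introduced to minimize an asymptotic variance. It is
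also the likelihood of Poisson sampling, and it measures, up to lower-order
terms, all the evidence that a sample and a set of benchmark totals carry
against a hypothesized value.

The results have limits. The constants are large, and the optimality is sharp
only as $\alpha\to0$. For $k=2$ and $\alpha=0.05$, the Poisson threshold is
about $14.0$, against $1.92$ for the usual asymptotic interval. At such levels
$I_{\rm ce}$ is a conservative guarantee, and the threshold grows with the
number of benchmarks. Competitors in Theorem~\ref{t:opt} know the frame only
through $k$ totals, and further frame information must be added to $x$. We have
no converse for rejective sampling with unequal probabilities or for the class
[A3]. The corresponding likelihood for multistage designs is also left open.

\appendix
\section*{Supplementary material}
\renewcommand{\thesection}{S\arabic{section}}

\section{Proof of Proposition~\ref{p:dual}}

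The function $B(\cdot,d)$ is convex, continuous and nonnegative on $[1,\infty)$,
and tends to infinity. The set of pairs $(\sum m_lz_l,\sum m_l\mu_l)$ with
$\sum m_l\mu_l\le c$ is compact, because $\cT$ is compact and $\mu>0$. So
$R_\tau$ is convex with compact sublevel sets.

If $u>-\mu$, then \eqref{e:B} shows that $B(\omega,d)+u\omega$ is minimized at
$\omega=1/p(u)$, with value $\log\{1+d(e^u-1)\}$. At $u=-\mu$, the infimum and
this expression are both $-\infty$. The infimum of
$\sum m_l(\mu_l+\lambda^\T z_l)$ is $0$ for $\lambda\in\Lambda$ and $-\infty$
otherwise. Hence $\inf_T\{R_\tau(T)+\lambda^\T T\}$ equals
$F(\lambda)-\tau\|\lambda\|_*$ on $\Lambda$ and $-\infty$ elsewhere. The
Fenchel--Moreau theorem gives \eqref{e:dual}. Identity \eqref{e:LR} follows from
$1+d(e^u-1)=e^up(u)/\pi$ and $\{1-p(u)\}/(1-\pi)=e^{-u}$. \qed

\section{Proof of Theorem~\ref{t:valid}}

Fix the population, and write $L=\sum_U\ell_i$ as in \eqref{e:LR}. Each $\ell_i$
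is concave in $\lambda$. Define
\[
\hel(\pi,p)=(\sqrt\pi-\sqrt p)^2+(\sqrt{1-\pi}-\sqrt{1-p})^2,\qquad
\chi(\pi,p)=\frac{(p-\pi)^2}{p(1-p)},
\]
and let $\Phi(\lambda)=\sum_U\hel(\pi_i,p_i)$ and
$\Psi(\lambda)=\sum_U\chi(\pi_i,p_i)$. Both $\hel$ and $\chi$ increase as $p$
moves away from $\pi$. In particular, $\Phi$ is nondecreasing along rays from
$0$.

The function $c\mapsto\E e^{c\ell_i}$, computed with
$\delta_i\sim{\rm Bernoulli}(\pi_i)$, is convex. It equals
$1-\hel(\pi_i,p_i)/2$ at $c=1/2$, equals $1$ at $c=1$, and equals
$1+\chi(\pi_i,p_i)$ at $c=-1$. So under Poisson sampling, for $0<\eta\le1/2$ and
$\lambda$ interior to $\Lambda$,
\begin{equation}\label{e:mom}
\E e^{(1-\eta)L(\lambda)}\le e^{-\eta\Phi(\lambda)},\qquad
\E e^{-L(\lambda)}\le e^{\Psi(\lambda)} .
\end{equation}
We also have
\begin{equation}\label{e:comp}
\Psi(\lambda/3)\le\Phi(\lambda)\quad\text{for }\lambda\in\Lambda,\
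\|\lambda\|_*\le1 .
\end{equation}
Indeed, the inequality $(\sqrt a+\sqrt b)^2\le2(a+b)$ gives
$\hel(\pi,p)\ge\chi\{\pi,(\pi+p)/2\}$. Also
$p(u)-\pi=\{p(u/3)-\pi\}(1+e^{-u/3}+e^{-2u/3})$, and the last factor exceeds $2$
for $u\le1$. So $p(u/3)$ lies between $\pi$ and $\{\pi+p(u)\}/2$.

The next lemma bounds a supremum by an integral. Shrinking the domain of
integration towards the maximizer is a device from the analysis of universal
portfolios (Blum and Kalai, 1999).

\begin{lemma}\label{l:sup}
Let $K$ be a concave function on $\Lambda$ that depends on the sample and is
finite in the interior. Suppose that $0<\kappa\le\eta\le1/2$, $\kappa<1/2$,
$w>0$ and $a,b\ge1$ satisfy, at every interior point,
\[
\E e^{(1-\eta)K(\lambda)}\le ae^{-\kappa w\Phi(\lambda)},\qquad
\E e^{-K(\lambda)}\le be^{w\Psi(\lambda)} .
\]
Let $M(\lambda)=K(\lambda)-2k\|\lambda\|_*$. Then, for $t\ge0$,
\[
\PP(\sup\nolimits_\Lambda M>t)\le2ab^\kappa(3/\kappa)^ke^{-(1-\eta-2\kappa)t}.
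\]
\end{lemma}

\begin{proof}
Let $J=\int_\Lambda e^{(1-\eta)M}d\lambda$. Then
$\E J\le a\int_\Lambda\exp(-\kappa w\Phi-k\|\lambda\|_*)\,d\lambda$. Under the
density proportional to $\exp(-k\|\lambda\|_*)$, the radius $\|\lambda\|_*$ is
independent of the direction and has a gamma law with mean one, so its median
is below one. The function $1_\Lambda e^{-\kappa w\Phi}$ is nonincreasing along
rays. Hence at least half of the integral comes from $\|\lambda\|_*\le1$.

Put $\Xi=\{\lambda/3:\lambda\in\Lambda,\|\lambda\|_*\le1\}$. By \eqref{e:comp},
\[
\E J\le2a\,3^kZ,\qquad
Z=\int_\Xi\exp\{-\kappa w\Psi(\xi)-3k\|\xi\|_*\}\,d\xi\in(0,\infty).
\]
Let $Q$ be the probability measure on $\Xi$ with this integrand as unnormalized
density, and let $Y=\int e^{-K-w\Psi}dQ$. Then $\E Y\le b$.

Fix $\lambda\in\Lambda$ and put $c=\kappa/(1-\eta)\in[\kappa,1)$. Restrict the
integral $J$ to $(1-c)\lambda+c\,\Xi$. Concavity and then Jensen's inequality
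give
\[
J\ge\kappa^ke^{(1-\eta-\kappa)M(\lambda)}\int_\Xi e^{\kappa M(\xi)}d\xi,\qquad
\int_\Xi e^{\kappa M}d\xi\ge Z\int e^{\kappa(K+w\Psi)}dQ\ge ZY^{-\kappa}.
\]
Thus $\exp\{(1-\eta-\kappa)\sup M\}\le\kappa^{-k}(J/Z)Y^\kappa$. By H\"older's
inequality,
\[
\E\exp\Big(\frac{1-\eta-\kappa}{1+\kappa}\sup M\Big)\le
\{2ab^\kappa(3/\kappa)^k\}^{1/(1+\kappa)}\le2ab^\kappa(3/\kappa)^k .
\]
Since $(1-\eta-\kappa)/(1+\kappa)\ge1-\eta-2\kappa$, Markov's inequality
finishes the proof.
\end{proof}

\noindent\emph{Design {\rm[A1]}.} By \eqref{e:mom}, the lemma applies with
$K=L$, $a=b=w=1$ and $\kappa=\eta=k/(3t)$. It gives the bound
$2(9et/k)^ke^{-t}$, and $9e<25$.

\medskip
\noindent\emph{Design {\rm[A3]}.} Under negative association,
$\E\prod f_i(\delta_i)\le\prod\E f_i(\delta_i)$ for nonnegative $f_i$ that are
all increasing or all decreasing (Joag-Dev and Proschan, 1983). Split the units
by the sign of $\lambda^\T z_i$ and apply the Cauchy--Schwarz inequality. For
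every $c$, this bounds $\E e^{cL/2}$ by the square root of the Poisson value of
$\E e^{cL}$. So the lemma applies with $K=L/2$, $w=1/2$ and the other constants
as for [A1]. Here $\sup M=R_{4k}(T_N)/2$.

\medskip
\noindent\emph{Design {\rm[A2]}.} The rejective value of $\E e^{cL}$ is its
Poisson value times $\prod_h\tilde b_h/b_h$. Here $b_h$ is the Poisson
probability of drawing $n_h$ units in stratum $h$. The number $\tilde b_h$ is
the same probability when the law of each $\delta_i$ is tilted by $e^{c\ell_i}$
to have mean $\tilde p_i$. Let $\sigma_h^2$ and $\tilde\sigma_h^2$ be the two
variances of the stratum sample size.

Fourier inversion, with
$|1-p+pe^{{\rm i}\xi}|\le\exp\{-p(1-p)(1-\cos\xi)\}$, gives
$\tilde b_h\le\min(1,1/\tilde\sigma_h)$. A sum of independent Bernoulli
variables with an integer mean has that mean as a mode (Darroch, 1964). Adding
an independent uniform variable on $[0,1]$ therefore gives a density bounded by
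$b_h$, whose variance $\sigma_h^2+1/12$ is at least $1/(12b_h^2)$. So
$1/b_h\le1+4\sigma_h$.

Writing probabilities as squared sines shows that
$\{\sqrt{\pi(1-\pi)}-\sqrt{p(1-p)}\}^2\le\hel(\pi,p)$. Hence
$|\sigma_h-\tilde\sigma_h|\le a_h$, where $a_h^2$ is the sum of
$\hel(\pi_i,\tilde p_i)$ over the stratum. It follows that
\[
\tilde b_h/b_h\le5+4a_h\le\min\big(6\eta^{-1/2}e^{\eta a_h^2/2},\ 6e^{a_h^2}\big).
\]
For $c=1-\eta$, $\tilde p_i$ lies between $\pi_i$ and $p_i$, so
$\sum a_h^2\le\Phi$. For $c=-1$, Jensen's inequality gives
$\E e^{-\ell_i/2}\ge1$, and so
\[
\hel(\pi_i,\tilde p_i)=2-\frac{2\,\E e^{-\ell_i/2}}{\{1+\chi(\pi_i,p_i)\}^{1/2}}
\le\chi(\pi_i,p_i).
\]
Thus $\sum a_h^2\le\Psi$ in that case. The lemma now applies with $K=L$,
$\eta=k/(2t)$, $\kappa=\eta/4$, $w=2$, $a=(6\eta^{-1/2})^H$ and $b=6^H$. Its
bound is at most $2(113t/k)^{H/2}(51t/k)^ke^{-t}$. \qed

\section{Proof of Theorem~\ref{t:opt}}

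Let $S$ be the multiset of sampled types. We write $F_S$ and $R_\tau(S,T)$ to
show the dependence on $S$. A test is a function $\phi(S)\in[0,1]$. For a
population $U'$, let $T(U')$ be its total and $\E_{U'}$ the design expectation.

The key step is Lemma~\ref{l:complete}. For convex null hypotheses, inequalities
of this form follow from the reverse information projection (Larsson et al.,
2025). Here the null populations consist of whole units and have prescribed
totals, so we construct them explicitly. We complete the sample to a population
with nearly the hypothesized total, in such a way that, given the completion,
the sample has one of the laws in \eqref{e:LR}. The conditioning argument is a
$k$-dimensional version of the one behind priority sampling (Duffield et al.,
2007).

\begin{lemma}\label{l:complete}
Fix $T\in\R^k$ and $\tau\ge0$. Suppose that $\E_{U'}\phi\le\alpha$ under Poisson
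sampling for every finite population $U'$, of any size, with types in $\cT$ and
$\|T(U')-T\|\le\tau+4k$. If $S$ is a Poisson point process on $\cT$ with any
finite intensity $a$, then
\[
\E\{\phi(S)e^{-R_\tau(S,T)}\}\le\alpha .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: candidate units.} Fix $\epsilon\in(0,1)$ and $\nu>0$. For each
type put $u^0=-(1-\epsilon)\mu$, so that $p(u^0)$ is bounded away from zero on
$\cT$. Draw candidate types $(z_j,\pi_j)$ from a Poisson process with the finite
intensity $a/p(u^0)$. Give them independent marks $c_j\in(u_j^0,\infty]$ with
\[
\PP(c_j>u)=p_j(u_j^0)/p_j(u),\qquad u\ge u_j^0 .
\]
The marks have no finite atoms, and $\PP(c_j=\infty)=p_j(u^0_j)$. So the
candidates with infinite marks form a Poisson process with intensity $a$, which
we take to be $S$. Let $\lambda^*$ be the unique maximizer over
$(1-\epsilon)\Lambda$ of the strongly concave function
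\[
O_\nu(\lambda)=\sum_j\min(\lambda^\T z_j,c_j)-\lambda^\T T
-(\tau+k)\|\lambda\|_*-\nu|\lambda|^2/2 .
\]
Put $u_j=\lambda^{*\T}z_j\ge u_j^0$ and $K^*=\{j:c_j>u_j\}$. Then
$S\subset K^*$.

\emph{Step 2: the conditional law of $S$.} Condition on the candidate types. For
a fixed set $K$ of candidates, let $\lambda_K$ be the maximizer when the marks
in $K$ are replaced by $\infty$. It depends only on the marks outside $K$. We
claim that
\[
\{K^*=K\}=\{c_j>\lambda_K^\T z_j\text{ for }j\in K,\
c_j\le\lambda_K^\T z_j\text{ for }j\notin K\},
\]
and that $\lambda^*=\lambda_K$ on this event. On either event the two objectives
agree near the maximizer of one of them. A local maximizer of a concave
function is global, so the maximizers coincide, which proves the claim.

Let $\mathcal G$ be generated by the types, $K^*$ and the marks outside $K^*$.
Then $\lambda^*$ is $\mathcal G$-measurable. Given $\mathcal G$, the marks in
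$K^*$ are independent and conditioned only on $c_j>u_j$. So each $j\in K^*$
belongs to $S$ independently with probability $p_j(u_j)$. By \eqref{e:LR}, for
$S'\subset K^*$,
\begin{equation}\label{e:split}
\PP(S=S'\mid\mathcal G)=\PP_{K^*}(S')
\exp\{F_{S'}(\lambda^*)-\lambda^{*\T}T(K^*)\},
\end{equation}
where $\PP_{K^*}$ denotes Poisson sampling from $K^*$ with the probabilities
$\pi_j$.

\emph{Step 3: a null population.} Fix a value of $\mathcal G$ for which
$\|\nu\lambda^*\|\le1$. Almost surely there are at most $k$ ties $c_j=u_j$,
since $k+1$ ties would force a fixed linear relation among finite marks. The
optimality condition for $\lambda^*$ gives numbers $f_j\in[0,1]$, indexed by the
ties, and a vector $e$ with $\|e\|\le\tau+k$ and
$\lambda^{*\T}e=(\tau+k)\|\lambda^*\|_*$, such that
\begin{equation}\label{e:w}
w=T+e+\nu\lambda^*-T(K^*)-\sum_{\rm ties}f_jz_j
\end{equation}
satisfies $w^\T(\lambda-\lambda^*)\ge0$ for all $\lambda\in(1-\epsilon)\Lambda$.
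Thus
\[
\bar\gamma:=\sup_{\lambda\in\Lambda}(-\lambda^\T w)=-\lambda^{*\T}w/(1-\epsilon).
\]
Let $\mathcal Q$ be the compact convex hull of $0$ and the vectors $z/\mu$,
$(z,\pi)\in\cT$. Since $-\Lambda$ is the polar of $\mathcal Q$, the separation
theorem gives $w\in\bar\gamma\mathcal Q$. So $w=\sum_lm_lz_l$ for some types and
masses with $\gamma:=\sum_lm_l\mu_l\le\bar\gamma$. Passing to a basic optimal
solution of the linear program that minimizes $\gamma$, we may assume that there
are at most $k$ terms. Summing the first $H$ coordinates of \eqref{e:w} shows
that
\[
\gamma\le C_0:=(\|T\|+\tau+k+1)\log(1/q_0).
\]
Let $U'$ consist of $K^*$ and $\lfloor m_l\rfloor$ copies of each type $l$. By
\eqref{e:w}, $\|T(U')-T\|\le(\tau+k)+1+k+k\le\tau+4k$. Therefore
$\E_{U'}\phi\le\alpha$.

\emph{Step 4: comparison.} The added copies all escape selection with
probability at least $e^{-\gamma}$. So
$\PP_{K^*}(S')\le e^\gamma\PP_{U'}(S')$. We have
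$\gamma\le-\lambda^{*\T}w+\epsilon C_0$. Also, by \eqref{e:w} and
$\sum f_ju_j\le k\|\lambda^*\|_*$,
\[
-\lambda^{*\T}\{T(K^*)+w\}\le-\lambda^{*\T}T-\tau\|\lambda^*\|_* .
\]
With \eqref{e:split} and \eqref{e:dual}, this gives
$\PP(S=S'\mid\mathcal G)\le\PP_{U'}(S')\exp\{R_\tau(S',T)+\epsilon C_0\}$.
Multiply by $\phi(S')e^{-R_\tau(S',T)}$, sum over $S'$ and take expectations:
\[
\E\big[\phi(S)e^{-R_\tau(S,T)}1\{\|\nu\lambda^*\|\le1\}\big]\le
\alpha e^{\epsilon C_0}.
\]

\emph{Step 5: limits.} On $(1-\epsilon)\Lambda$ we have
$F_S(\lambda)\ge\lambda^\T T(S)+\sum_{j\in S}\log p_j(u_j^0)$. Hence
\[
O_0(\lambda)\le R_\tau(S,T)-\sum_{j\in S}\log p_j(u_j^0)+\sum_{j\notin S}c_j .
\]
If $R_\tau(S,T)<\infty$, then $\nu|\lambda^*|^2/2\le\sup O_0-O_0(0)<\infty$, so
$\nu\lambda^*\to0$ as $\nu\to0$. Apply Fatou's lemma as $\nu\to0$, and then let
$\epsilon\to0$.
\end{proof}

Next we fix the stratum sizes. Let $n_h$ be the realized sample size in stratum
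$h$, and put $W=\max_h(N_h+1)/(N_h-n_h+1)$. Let $V(U')$ be the total of $v$ over
$U'$.

\begin{lemma}\label{l:fixed}
Assume {\rm[B1]} and {\rm[B2]}, and fix $T=(N_1,\ldots,N_H,V^\T)^\T$. Suppose
that $\E_{U'}\phi\le\alpha$ for every population with stratum sizes $N_h$ and
$|V(U')-V|_\infty\le14k$. Then
\[
\E\{\phi(S)W^{-7k}e^{-R_{3k}(S,T)}\}\le\alpha q_0^{-8k}.
\]
\end{lemma}

\begin{proof}
Consider Poisson sampling first. Let $\phi'=(q_0/W)^{7k}\phi$ if $n_h\le N_h$ for
all $h$, and $\phi'=0$ otherwise. Take any $U'$ with $\|T(U')-T\|\le7k$. Form
$U''$ by adding arbitrary units to the strata that are too small and deleting
uniformly chosen units from those that are too large. At most $7k$ units are
involved, so $\E_{U''}\phi\le\alpha$.

Let $S'\subset U'$ have $n_h\le N_h$ for all $h$. The deletion of $j_h$ units
from each stratum $h$ spares $S'$ with probability
\[
\prod_h\prod_{j=1}^{j_h}\frac{N_h-n_h+j}{N_h+j}\ge W^{-7k}.
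\]
When it does, $\PP_{U''}(S')\ge q_0^{7k}\PP_{U'}(S')$. Averaging over the
deletions gives $\E_{U'}\phi'\le\alpha$. So Lemma~\ref{l:complete} applies to
$\phi'$ with $\tau=3k$.

Under [B2], $n_h$ is binomial with parameters $N_h$ and
$\bar\pi_h=\int\pi\,dP_h$. Given $n_h$, the sampled types are independent with
law proportional to $\pi\,dP_h$. Each binomial probability is at most
$(1-\bar\pi_h)^{-1}$ times the Poisson probability with the same mean (D\"umbgen
and Wellner, 2020). So the law of $S$ has density at most
$q_0^{-H}\le q_0^{-k}$ with respect to the Poisson process with intensity
$\sum_hN_h\pi\,dP_h$. This proves the lemma for Poisson sampling.

For stratified simple random sampling, let $b$ be the probability that Poisson
sampling gives the prescribed sample sizes. It is the same for all populations
with stratum sizes $N_h$. Extend $\phi$ by zero to other sample sizes, so that
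it has Poisson level $\alpha b$. Apply the Poisson case and divide by $b$.
\end{proof}

In Theorem~\ref{t:opt} the hypothesized total is random and correlated with
$S$. The last lemma shows that this costs only a factor free of $N$. Its proof
is Esseen's (1968) Fourier argument. Let $\Sigma_h$ be the covariance matrix of
$v$ under $P_h$, and put
\[
Y=V(U)/k,\qquad\Gamma={\rm Id}+k^{-2}\sum_hN_h\Sigma_h={\rm Id}+{\rm Cov}(Y).
\]

\begin{lemma}\label{l:anti}
For every axis-parallel cube $\mathcal C\subset\R^r$ of side $2$,
\[
\PP(Y\in\mathcal C\mid S)\le(50W/q_0)^{r/2}(\det\Gamma)^{-1/2}.
\]
\end{lemma}

\begin{proof}
Given $S$, the unsampled types are independent, and $N_h-n_h$ of them have the
law proportional to $(1-\pi)dP_h$. This law has density at least $q_0$ with
respect to $P_h$, so its covariance matrix for $v$ is at least $q_0\Sigma_h$.
Let $\Omega={\rm Cov}(Y\mid S)$. Since
$k^{-2}\sum_h\Sigma_h\preceq Hr/(4k^2)\,{\rm Id}\preceq{\rm Id}/16$,
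\[
{\rm Id}+\Omega\succeq\tfrac{15}{16}{\rm Id}+q_0k^{-2}\sum_h(N_h-n_h+1)\Sigma_h
\succeq\frac{q_0}{2W}\Gamma .
\]
For $\zeta\in[-1,1]^r$ and $v,v'\in[0,1]^r$ we have $|\zeta^\T(v-v')|/k\le1$.
Also $\cos u\le1-0.45u^2$ on $[-1,1]$. By symmetrization, the conditional
characteristic function of $Y$ has modulus at most
$\exp(-0.45\zeta^\T\Omega\zeta)$ on $[-1,1]^r$.

The nonnegative kernel $\prod_j\{2\sin(u_j/2)/u_j\}^2$ is the Fourier transform
of $\prod_j(1-|\zeta_j|)_+$, and it is at least $1.09^{-r}$ on $[-1,1]^r$.
Center it at the center of $\mathcal C$ and use $|\zeta|^2\le r$ to get
\[
\PP(Y\in\mathcal C\mid S)\le1.09^re^{0.45r}\int_{\R^r}
e^{-0.45\zeta^\T({\rm Id}+\Omega)\zeta}d\zeta\le
5^r\det({\rm Id}+\Omega)^{-1/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:opt}]
Let $m=3/\beta$, and define the events
\[
E_1=\{(Y-\E Y)^\T\Gamma^{-1}(Y-\E Y)\le rm\},\qquad E_2=\{W\le Hm/q_0\}.
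\]
By Markov's inequality, $E_1$ fails with probability at most $1/m$. So does
$E_2$, because $\E\{(N_h+1)/(N_h-n_h+1)\}\le1/q_0$ under both designs.

Partition $\R^r$ into cubes of side $2$. Since $\Gamma\succeq{\rm Id}$, the cubes
that meet the ellipsoid in $E_1$ lie in the concentric ellipsoid of radius
$3\sqrt{rm}$. The Euclidean unit ball has volume at most $(17.1/r)^{r/2}$, so
there are at most $(39m)^{r/2}(\det\Gamma)^{1/2}$ such cubes.

For such a cube $\mathcal C$, let $V_{\mathcal C}$ be $k$ times its center, with
$\Delta$ added to the last coordinate. Put
$T_{\mathcal C}=(N_1,\ldots,N_H,V_{\mathcal C}^\T)^\T$. Consider the test that
rejects when no $(X',\theta')$ within $14k$ of $V_{\mathcal C}$, in the maximum
norm, satisfies $\theta'\in I(A,X')$. By \eqref{e:valid}, it has level $\alpha$
for every population in Lemma~\ref{l:fixed}. Average it over the external
randomization and over all assignments of labels to $S$ within strata, and call
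the result $\phi_{\mathcal C}(S)$. The level is unchanged, since the class of
populations is invariant under relabeling. Under [B2] the labels are uniform
given $(S,Y)$, so $\phi_{\mathcal C}(S)$ is the conditional rejection
probability given $(S,Y)$.

Suppose that the event in the theorem occurs and $Y\in\mathcal C$. Then
$\|T_N+\Delta e_k-T_{\mathcal C}\|\le k$. So the test rejects, and by
\eqref{e:R}, $R_{3k}(S,T_{\mathcal C})\le\log(1/\alpha)-s_\beta$. By
Lemmas~\ref{l:fixed} and~\ref{l:anti}, the event in the theorem, intersected
with $E_1\cap E_2$, has probability at most
\begin{align*}
&\frac{e^{-s_\beta}}{\alpha}\sum_{\mathcal C}\E\big\{\phi_{\mathcal C}(S)
e^{-R_{3k}(S,T_{\mathcal C})}1_{E_2}\PP(Y\in\mathcal C\mid S)\big\}\\
&\qquad\le e^{-s_\beta}\Big(\frac{1950Hm^2}{q_0^2}\Big)^{r/2}
\Big(\frac{Hm}{q_0}\Big)^{7k}q_0^{-8k}
\le e^{-s_\beta}\Big(\frac{2Hm}{q_0^2}\Big)^{8k}\le\frac\beta3 .
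\end{align*}
Adding the probabilities that $E_1$ or $E_2$ fails gives $\beta$.
\end{proof}

\section{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{c:acc}]
By Theorem~\ref{t:valid}, $R_{2k}(T_N)\le t_\beta$ with probability at least
$1-\beta$. If also $\theta_N+\Delta\in I_{\rm ce}$, then convexity gives
\[
R_{2k}\{T_N+(1-\varepsilon)\Delta e_k\}\le(1-\varepsilon)t_\alpha+t_\beta
=\log(1/\alpha)-s_\beta .
\]
Apply Theorem~\ref{t:opt} with $(1-\varepsilon)\Delta$ in place of $\Delta$. The
bound on $\varepsilon$ follows from \eqref{e:talpha}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:gauss}]
Put $t=\log(1/\alpha)$ and $\lambda=t^{1/2}\Sigma^{-1/2}\zeta$ for a fixed
$\zeta\in\R^k$. With $u=\lambda^\T z$, the growth condition gives
$\max_\cT d|u|\to0$, so $\lambda\in\Lambda$ eventually. A summand of $L$ is
\[
\delta\log\{1+(d-1)(1-e^{-u})\}-(1-\delta)u .
\]
Given the type, its mean is $-\{1+o(1)\}(d-1)u^2/2$ and its second moment is
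$\{1+o(1)\}(d-1)u^2$, uniformly on $\cT$. By Chebyshev's inequality,
$L(\lambda)/t\to-|\zeta|^2/2$ in probability. Also $\|\lambda\|_*/t\to0$. By
concavity, the convergence is uniform on compact sets of $\zeta$ (Pollard,
1991).

Since $\sigma_{\rm opt}^{-2}=e_k^\T\Sigma^{-1}e_k$, the vector
$e=\sigma_{\rm opt}\Sigma^{-1/2}e_k$ has Euclidean length one. At the value
$\theta_b$, the objective in \eqref{e:dual} divided by $t$ is therefore
$-|\zeta|^2/2-\sqrt2\,b\,e^\T\zeta+o_p(1)$, uniformly on compact sets. It is
concave, so its supremum tends to $b^2$ in probability. Now use
$t_\alpha/t\to1$ for $I_{\rm ce}$. For $I^+$, use Theorem~\ref{t:opt} with
$s_\beta/t\to0$ for each fixed $\beta$.
\end{proof}

\section{Proof of Theorem~\ref{t:unique}}

Call $(a_j,\omega_j,d_j)_{j=1,2}$ a \emph{configuration} if $a_j>0$,
$\omega_1>d_1>1$, $d_2>\omega_2>1$ and $\sum_ja_j(\omega_j-d_j)=0$. Put
$\mathcal B=\sum_ja_jB(\omega_j,d_j)>0$ and
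$\mathcal D=\sum_ja_jD(\omega_j,d_j)$.

Suppose that $\mathcal D/\mathcal B$ equals a constant $c$ for all
configurations. Then $(D-cB)/(\omega-d)$ takes the same value at any point with
$\omega>d$ as at any point with $\omega<d$. So $D=cB+c'(\omega-d)$ for a constant
$c'$. As $D\ge0$ and $B$ has zero derivative at $\omega=d$, we get $c'=0$,
contrary to the hypothesis.

Hence two configurations have different ratios. We mark the one with the smaller
ratio by primes. Rescaling the $a_j$ and the $a_j'$ separately, we can arrange
that $\sum a_jd_j<1$, $\sum a'_jd'_j<1$ and, for some $\rho$,
\[
\mathcal B<\rho<\mathcal B',\qquad\mathcal D>\mathcal D' .
\]
Take five types, $0,1,2,1',2'$, with design weights $2,d_1,d_2,d_1',d_2'$. Let
$x$ consist of the indicators of $\{1,2\}$ and of $\{1',2'\}$, and let $y$ be
the indicator of $\{1,1'\}$. In a population with only the types $0,1,2$, or
only $0,1',2'$, the calibration equations determine the total weight $M_j$ of
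each type. If the sample counts $n_j$ of these three types are positive, then
convexity gives $R_D=\sum_jn_jD(M_j/n_j,d_j)$.

First consider the fixed population with $\lfloor Na_j\omega_j\rfloor$ units of
type $j=1,2$ and all other units of type $0$. Consider the event that the sample
has $\lfloor Na_j\rfloor$ units of type $j=1,2$ and half the units of type $0$,
rounded down. By Stirling's formula and the example in Section~\ref{s:method},
its probability is $\exp\{-N\mathcal B+o(N)\}$, which exceeds $\alpha$ for large
$N$. On this event $R_D(T_N)=N\mathcal D+o(N)$. Validity therefore forces
$c_N\ge N\mathcal D-o(N)$.

Now let $P_1$ put mass $a_j'd_j'$ on type $j'$ and the rest on type $0$, and let
$\Delta=a_1'(\omega_1'-d_1')$. Then $n_{j'}/N\to a_j'$ in probability. At the
value $\theta_N+N\Delta$, the ratios $M_{j'}/n_{j'}$ tend to $\omega_j'$, and the
ratio for type $0$ tends to $2$. So $R_D/N\to\mathcal D'<\mathcal D$, and $I_D$
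contains this value with probability tending to one. In both populations, the
minimum of $R_D$ over $\theta$ is negligible relative to $N$ on the samples
considered, since weights tending to the design weights meet the benchmarks.
Centering therefore changes nothing.

Finally, choose $\lambda$ so that $\lambda^\T z$ is zero on type $0$, equals
$g(d_j')-g(\omega_j')$ on type $j'$, and is nonnegative on types $1$ and $2$.
Then $\lambda\in\Lambda$, and $1/p(\lambda^\T z)=\omega_j'$ on type $j'$. By
\eqref{e:dual} and the calculation in the proof of Proposition~\ref{p:dual},
\[
R_{2k}(T_N+N\Delta e_k)\ge N\mathcal B'-o_p(N).
\]
Since $t_\alpha=N\rho+o(N)$ and $\rho<\mathcal B'$, the interval $I_{\rm ce}$
excludes this value with probability tending to one. \qed

\section*{References}
\begin{list}{}{\leftmargin0.5cm\itemindent-0.5cm\itemsep0pt\small}
\item Agrawal, R. (2020). Finite-sample concentration of the multinomial in
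relative entropy. \emph{IEEE Trans. Inform. Theory} 66.
\item Berger, Y. G. and De La Riva Torres, O. (2016). Empirical likelihood
confidence intervals for complex sampling designs. \emph{J. R. Stat. Soc. B} 78.
\item Blum, A. and Kalai, A. (1999). Universal portfolios with and without
transaction costs. \emph{Machine Learning} 35.
\item Br\"and\'en, P. and Jonasson, J. (2012). Negative dependence in sampling.
\emph{Scand. J. Statist.} 39.
\item Chardon, H., Pathak, R. and Zhivotovskiy, N. (2026). Beyond modern
asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507.
\item Chen, J. and Sitter, R. R. (1999). A pseudo empirical likelihood approach
to the effective use of auxiliary information in complex surveys.
\emph{Statist. Sinica} 9.
\item Darroch, J. N. (1964). On the distribution of the number of successes in
independent trials. \emph{Ann. Math. Statist.} 35.
\item Deville, J.-C. and S\"arndal, C.-E. (1992). Calibration estimators in
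survey sampling. \emph{J. Amer. Statist. Assoc.} 87.
\item Duffield, N., Lund, C. and Thorup, M. (2007). Priority sampling for
estimation of arbitrary subset sums. \emph{J. ACM} 54.
\item D\"umbgen, L. and Wellner, J. A. (2020). The density ratio of Poisson
binomial versus Poisson distributions. \emph{Statist. Probab. Lett.} 165.
\item Esseen, C.-G. (1968). On the concentration function of a sum of
independent random variables. \emph{Z. Wahrsch. Verw. Gebiete} 9.
\item Godambe, V. P. and Joshi, V. M. (1965). Admissibility and Bayes estimation
in sampling finite populations, I. \emph{Ann. Math. Statist.} 36.
\item H\'ajek, J. (1964). Asymptotic theory of rejective sampling with varying
probabilities from a finite population. \emph{Ann. Math. Statist.} 35.
\item Hartley, H. O. and Rao, J. N. K. (1968). A new estimation theory for
sample surveys. \emph{Biometrika} 55.
\item Hartley, H. O. and Rao, J. N. K. (1969). A new estimation theory for
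sample surveys, II. In \emph{New Developments in Survey Sampling}. Wiley.
\item Hoeffding, W. (1965). Asymptotically optimal tests for multinomial
distributions. \emph{Ann. Math. Statist.} 36.
\item Honda, J. and Takemura, A. (2010). An asymptotically optimal bandit
algorithm for bounded support models. In \emph{Proc. COLT}.
\item Joag-Dev, K. and Proschan, F. (1983). Negative association of random
variables with applications. \emph{Ann. Statist.} 11.
\item Kitamura, Y. (2001). Asymptotic optimality of empirical likelihood for
testing moment restrictions. \emph{Econometrica} 69.
\item Kwon, Y., Kim, J. K. and Qiu, Y. (2024). Debiased calibration estimation
using generalized entropy in survey sampling. arXiv:2404.01076.
\item Larsson, M., Ramdas, A. and Ruf, J. (2025). The numeraire e-variable and
reverse information projection. \emph{Ann. Statist.} 53.
\item Martinez-Taboada, D. and Ramdas, A. (2026). Gaussian-efficient testing by
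betting on the mean of bounded data. arXiv:2608.21694.
\item Ming, J., Ramdas, A., Shen, Y., Wang, R. and Waudby-Smith, I. (2026).
Combining e-values using demi-supermartingales. arXiv:2603.10329.
\item Neyman, J. (1937). Outline of a theory of statistical estimation based on
the classical theory of probability. \emph{Phil. Trans. R. Soc. A} 236.
\item \emph{Nonasymptotic confidence intervals for finite population means using
spacings} (2026). arXiv:2612.27913.
\item Pollard, D. (1991). Asymptotics for least absolute deviation regression
estimators. \emph{Econometric Theory} 7.
\item Rao, J. N. K., Jocelyn, W. and Hidiroglou, M. A. (2003). Confidence
interval coverage properties for regression estimators in uni-phase and
two-phase sampling. \emph{J. Off. Stat.} 19.
\item Shekhar, S. and Ramdas, A. (2026). Tighter confidence intervals under
without replacement sampling via empirical rate functions. arXiv:2603.14423.
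\item Tan, Z. (2013). Simple design-efficient calibration estimators for
rejective and high-entropy sampling. \emph{Biometrika} 100.
\item Waudby-Smith, I. and Ramdas, A. (2024). Estimating means of bounded random
variables by betting. \emph{J. R. Stat. Soc. B} 86.
\item Wu, C. and Rao, J. N. K. (2006). Pseudo-empirical likelihood ratio
confidence intervals for complex surveys. \emph{Canad. J. Statist.} 34.
\end{list}

\end{document}
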